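# How Much Easier Is a Smaller Alphabet? A Lower Bound for the Inner Loop of Label-Subset Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Move-making methods such as Alphabet SOUP replace an energy over $k$ labels by subproblems in which every variable keeps its own list of at most $s$ labels. These subproblems are observed to be easier than the original. We ask how much easier they can be.

Let $\rho(s)$ be the multiplicative bound of the standard linear programming relaxation on $s$-label subproblems. Consider any class of nonnegative potentials of order at most $r$ that includes a smoothness term. We prove that $\rho(s)\ge s-C/\rho(k)$ for $2\le s\le k$, where $C$ depends only on $k$ and $r$, and not on the values of the potentials. Thus a bound below $s$ for the inner loop forces a constant bound for the whole problem. The threshold $s$ is exact for $s=2$ and $s=3$, and is within a factor of two for every $s$. For $s=2$ the error term also has the right order in $\rho(k)$. Assuming the Unique Games Conjecture and P ≠ NP, the lower bound applies to every polynomial-time inner solver.

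## 1. Introduction

A common response to a large label space is to work with a few labels at a time. The α-expansion algorithm [2] and fusion moves [20] offer each variable two labels. The Alphabet SOUP framework of Gould, Amat and Koller [11] offers each variable an arbitrary subset, and passes the resulting *γ-expansion* subproblem to any available solver.

The guarantee in [11] assumes that this inner loop is exact, whereas the experiments there use approximate solvers, which behave much better on reduced domains than on full ones. The authors ask for a theoretical account of this effect, and for a link between reduced domains and the linear programming (LP) relaxation.

For exact minimization the answer follows from later work. If the LP is tight on all two-label problems over a class of potentials, then it is tight on all problems over that class [15]. This leaves open the approximate regime, which is the one in which the method is used. Could the subproblems be solvable within a factor of 1.01 while the full problem admits no constant factor?

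We show that they cannot, and make three contributions.

1. For a fixed label set and clique size, and any class of potentials containing a smoothness term, an LP bound of $s-\varepsilon$ on $s$-label subproblems implies a bound of $O(1/\varepsilon)$ on the full problem. The constant does not involve the ratio $\lambda$ between large and small potential values that appears in [2, 11].
2. For every odd prime $p$ we give pairwise potentials on $p$ labels that have no finite bound, although every $s<p$ admits the bound $\max\{s,2s-3\}$. Removing one label per variable can therefore make a problem approximable.
3. We give examples showing that the dependence on $1/\varepsilon$ (for $s=2$) and some dependence on $k$ are both necessary.

## 2. Background and Related Work

Let $D$ be a set of $k$ labels. We consider energies

$$E(\boldsymbol x)=U(\boldsymbol x)+P(\boldsymbol x),\qquad U(\boldsymbol x)=\sum_i\theta_i(x_i),\qquad P(\boldsymbol x)=\sum_c w_c\,\theta_c(\boldsymbol x_c).$$

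The singleton terms $\theta_i$ are arbitrary real functions, the weights $w_c$ are nonnegative, and each clique $c$ is a tuple of distinct variables. An algorithm has *multiplicative bound* $\beta$ if its output satisfies $E(\boldsymbol x)\le U(\boldsymbol y)+\beta P(\boldsymbol y)$ for every feasible $\boldsymbol y$. The standard analyses of expansion moves and LP rounding give guarantees of this form [2, 14, 18].

The closest earlier results concern the exact case. Kolmogorov and Živný [16] classified the potentials that can be minimized exactly in the presence of arbitrary singleton terms. Kolmogorov, Thapper and Živný [15] showed that, for finite-valued potentials, a lossless symmetric rule for fusing two assignments makes the LP tight. Their argument iterates the rule indefinitely, which is not possible once each application loses a factor.

For approximation, Dalmau, Krokhin and Manokaran [7] characterize a finite integrality gap by Lipschitz families of symmetric operations. Their condition involves operations of every arity, and their constants depend on the smallest nonzero potential value. We use two arities and obtain a uniform constant. Recent work [8, 17] studies constant-factor approximation of singleton costs under hard constraints. We know of no earlier bound relating the approximation factors at different list sizes for general potentials.

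Several of our tools are borrowed. Extracting symmetric operations from an LP bound by duality is standard [7, 15]. Tournament pairs are due to Cohen, Cooper and Jeavons [5], and modular decomposition to Gallai [10]. Our analysis of closed relations parallels Bulatov's for 2-semilattices [3]. Directed cycles appear as obstructions to ordering the labels in Hell and Rafiey [12]. The rounding in our first example adapts the random level sets of [6, 19].

## 3. The Price of a Small Alphabet

### 3.1. Restricted Problems

Throughout, $\Gamma$ is a possibly infinite set of potentials $\theta:D^m\to[0,\infty)$ with $2\le m\le r$, and all clique potentials are drawn from $\Gamma$. We assume that $\Gamma$ contains a *smoothness term*, meaning a pairwise potential that vanishes exactly when its two labels agree. The Potts potential and every other metric qualify.

An *$s$-label problem* is an energy together with a nonempty list of at most $s$ allowed labels for each variable. A γ-expansion from $\boldsymbol x$ uses the lists $A_i^\gamma\cup\{x_i\}$, which gives the following.

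**Observation 3.1.** *The $s$-label problems are exactly the γ-expansion subproblems with $|A_i^\gamma|\le s-1$ for all $i$.*

### 3.2. Using the Relaxation

An *LP point* $\mu$ consists of a distribution $\mu_i$ on each list and, for each clique, a distribution $\mu_c$ whose marginals are the corresponding $\mu_i$. We define $U(\mu)$ and $P(\mu)$ by taking expectations term by term. Let $\rho(s)$ be the least $\rho\ge1$ such that

$$\min_{\boldsymbol x}E(\boldsymbol x)\le U(\mu)+\rho\,P(\mu)\tag{1}$$

for every $s$-label problem over $\Gamma$ and each of its LP points. If there is no such number, we set $\rho(s)=\infty$. The unrestricted problem has bound $\rho(k)$.

This quantity limits all efficient inner solvers, including those that do not use the LP.

**Proposition 3.2.** *Assume the Unique Games Conjecture and P ≠ NP, and let $\Gamma$ be rational-valued. No polynomial-time algorithm has a multiplicative bound $\beta$ with $1\le\beta<\rho(s)$ on $s$-label problems.*

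For ordinary approximation ratios this is known [9, 21]. The appendix proves the version we need, following the method of Chawla *et al.* [4]. A proof of the conjecture [13] was recently announced [23]. We keep it as a hypothesis, and our results about $\rho$ do not use it.

### 3.3. Theoretical Limits

**Theorem 3.3.** *There is a constant $C=C(k,r)$ such that, for every $\Gamma$ as in Section 3.1 and every $2\le s\le k$,*

$$\rho(s)\ \ge\ s-\frac{C}{\rho(k)}.$$

*In particular, if $\rho(k)=\infty$ then $\rho(s)\ge s$. If $\rho(s)=s-\varepsilon<s$, then for fixed $\Gamma$ every LP point of an unrestricted problem can be rounded in polynomial time to an assignment of energy at most $U(\mu)+(C/\varepsilon)P(\mu)$.*

The proof is in the appendix. The two-label bound orients every pair of labels, but the orientation may contain cycles. A bound below $s$ prevents the potentials from forcing a rotation of such a cycle, because a closed walk folded $s$ times onto itself becomes cheaper. Without rotations, the labels of all variables can be laid out along a common interval and read off at one random point.

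Rounding the LP point that minimizes $U+(C/\varepsilon)P$, and applying Proposition 3.2, gives the following.

**Corollary 3.4.** *Under the assumptions of Proposition 3.2, suppose some polynomial-time inner solver has multiplicative bound $s-\varepsilon<s$ on all $s$-label problems, where $2\le s\le k$. Then the unrestricted problem has a polynomial-time algorithm with multiplicative bound $C/\varepsilon$, which needs no outer loop.*

## 4. Examples

Three families of pairwise potentials show how far Theorem 3.3 can be improved. In each, $\theta_t(a,b)$ prefers $b=a+t$, and we use the triangle

$$\theta_0(x_1,x_2)+\theta_0(x_2,x_3)+\theta_1(x_3,x_1).\tag{2}$$

Its three preferences are incompatible, and in each family every assignment has energy at least 1.

**Cyclic Offsets.** Let $p$ be an odd prime and $D=\mathbb Z_p$. Let $\Gamma$ consist of the potentials $\theta_t(a,b)=[\,b\ne a+t\,]$ for $t\in\mathbb Z_p$. These model measured differences between quantized phases or orientations.

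**Theorem 4.1.** *For cyclic offsets, $\rho(p)=\infty$, and for $2\le s<p$,*

$$s\le\rho(s)\le\max\{s,\,2s-3\}.$$

The proof is in the appendix, and gives an efficient rounding for fixed $p$. In particular $\rho(2)=2$, and $\rho(3)=3$ when $p\ge5$. So the threshold in Theorem 3.3 is exact for fusion moves and for γ-expansions with two new labels.

**Softened Offsets.** Let $D=\mathbb Z_3$ and $0<\eta\le1$. Let $\Gamma$ consist of the Potts potential $\theta_0$ and $\theta_1(a,b)=\eta+[\,b\ne a+1\,]$. Uniform marginals give (2) the LP value $\eta$, so $\rho(3)\ge1/\eta$.

To round a two-label problem, first orient the pairs of labels. With probability $1-\eta/2$, put $a$ before $a+1$ for every $a$. Otherwise use a uniformly random linear order. Each variable lays out its two labels on $[0,1)$ in that order, with lengths given by $\mu_i$, and all variables are read at one uniform point.

Suppose two marginals are at total variation distance $d$. If the lists coincide, the outputs differ with probability $d$. Otherwise the lists share one label. The outputs then differ with probability $d$ if that label is on the same side in both, and with probability at most $2d$ if not. A random linear order therefore loses at most $4/3$ on $\theta_0$, and the mixture loses at most $2-\eta/3$.

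The cyclic orientation commutes with shifts. Hence a term $\theta_1$ of LP cost $\eta+w$ has expected cost at most

$$\eta+(2-\eta)w+\eta/2\le(2-\eta/3)(\eta+w).$$

It follows that $\rho(2)\le2-1/(3\rho(3))$, with $\rho(3)$ arbitrarily large. The error term in Theorem 3.3 thus has the right order for $s=2$.

**Concave Offsets.** Let $D=\{1,\dots,k\}$ and $0<\alpha<1$. Take $\theta_t(a,b)=|b-a-t|^\alpha$ for $t\in\{0,1\}$. Round two-label problems as above, always using the natural order. On each edge, this moves equal mass from two crossing pairs of labels to the two uncrossed pairs. By convexity the sum of $|b-a-t|$ over the two pairs does not increase, so the sum of the $\alpha$-th powers grows by a factor of at most $2^{1-\alpha}$. Thus $\rho(2)\le2^{1-\alpha}$.

In (2), let $x_2$ and $x_3$ be uniform on $\{1,\dots,k-1\}$, and let $x_1$ be uniform on $\{2,\dots,k\}$. The last two terms can be coupled at no cost, and the first needs only mass $1/(k-1)$ on the pair $(k,1)$. Hence $\rho(k)\ge(k-1)^{1-\alpha}$, and $C$ must grow at least polynomially with $k$.

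## 5. Discussion

Reducing the domain can turn an inapproximable problem into an approximable one, but it then leaves a factor of at least $s$. This is a statement about solvers for arbitrary variable-dependent subsets, which is the generality that Alphabet SOUP allows. Special families of moves can be easier, as α-expansion is for metrics.

Cyclic offsets also show that Theorem 3.2 of [11] needs care when subsets overlap. Over $\mathbb Z_3$, take the energy $\tfrac12[x_1\ne1]+\theta_1(x_1,x_2)+\theta_1(x_2,x_3)$ and the three moves $\{a,a+1\}$. The hypotheses of that theorem hold with $\lambda=1$. The assignment $(0,1,2)$ has energy $1/2$, and the only better one is $(1,2,0)$, which has energy zero and which no move reaches. The proof in [11] is unaffected for disjoint subsets.

Two quantitative questions remain open. For $s\ge4$ we have located the threshold only between $s$ and $2s-3$. Also, our constant $C$ grows very quickly with $k$, while our examples force only polynomial growth.

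## A. Appendix

### Proof of Theorem 3.3

There is nothing to prove if $\rho(s)\ge s$. Let $\rho=\rho(s)=s-\varepsilon$ with $\varepsilon>0$.

**Step 1: Fusion rules.** Call $f:D^m\to D$ a *rule* if it is symmetric and always returns one of its arguments. Rules act on tuples coordinatewise. We claim that for each $m\le s$ there is a random rule that returns each label with probability proportional to its multiplicity among the arguments, and satisfies

$$\mathbb E\,\theta\big(f(\boldsymbol x^1,\dots,\boldsymbol x^m)\big)\le\frac\rho m\sum_{j=1}^m\theta(\boldsymbol x^j)\tag{3}$$

for all $\theta\in\Gamma$ and all tuples $\boldsymbol x^j$.

There are finitely many rules, so by compactness we may take $\Gamma$ finite. If the claim fails, Farkas' lemma gives real functions $u_M$, indexed by multisets $M$ of size $m$, and weights $w\ge0$, indexed by $(\theta,\boldsymbol x^1,\dots,\boldsymbol x^m)$, such that every rule satisfies

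$$\sum_Mu_M(f(M))+\sum w\,\theta\big(f(\boldsymbol x^1,\dots,\boldsymbol x^m)\big)>\sum_M\frac1m\sum_{a\in M}u_M(a)+\rho\sum\frac wm\sum_j\theta(\boldsymbol x^j).$$

Create $r$ copies of a variable for each $M$, with the labels of $M$ as their list. Put $u_M$ on one copy, and tie the copies together with smoothness terms of very large weight. For each weight $w$, add the term $w\theta$ whose $i$-th variable is the $i$-th copy for the multiset $\{x_i^1,\dots,x_i^m\}$. An optimal assignment agrees on copies, so it is a rule. The empirical distributions form an LP point that pays nothing for the ties. This contradicts (1).

**Step 2: A tournament.** A binary rule selects one label from each pair, so it is a binary vector indexed by pairs. There are $T=2^{k(k-1)/2}$ such rules. In the distribution from Step 1 with $m=2$, choose a rule $\wedge$ of probability at least $1/T$. Let $\vee$ be the complementary rule. We claim that, for some $K=K(k)\ge1$ and all $\theta\in\Gamma$,

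$$\theta(\boldsymbol x\wedge\boldsymbol y),\ \theta(\boldsymbol x\vee\boldsymbol y)\le K\max\{\theta(\boldsymbol x),\theta(\boldsymbol y)\}.\tag{4}$$

We use the Baker–Pixley theorem [1]: if a relation is closed under a majority operation, it contains every tuple whose projections onto at most two coordinates lie in the corresponding projections of the relation.

Let $\mathcal F$ be the set of rules of probability at least $T^{-2}$. By (3), each satisfies the inequality in (4) with constant $kT^2$. The coordinates of the random rule are unbiased bits, so on any one or two coordinates a pattern is as likely as its complement. Hence some member of $\mathcal F$ agrees with $\vee$ on those coordinates, and $\vee$ lies in the majority closure of $\mathcal F$.

The majority of rules $f_1,f_2,f_3$ is $f_3(f_1(a,b),f_2(a,b))$. Each round of taking majorities therefore at most squares the constant, and $T$ rounds suffice. This proves (4).

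**Step 3: Closed relations.** Write $a<b$ if $a\ne b$ and $a\wedge b=a$. This is a tournament, and need not be transitive. A set $S$ is *strong* if it is strongly connected and $|S|\ge2$. A nonempty $M\subseteq S$ is a *module* if each label of $S\setminus M$ is above all of $M$ or below all of $M$.

The union of two intersecting modules is a module. If $S$ is strong and $M,M'$ are intersecting proper modules, their union is also proper. Indeed, suppose it equals $S$, and take $a\in M\setminus M'$, say with $a<M'$. Then $a<S\setminus M$, so $M<S\setminus M$, which is impossible. Thus the maximal proper modules partition a strong set. We call them its *parts*.

A relation is *closed* if $\wedge$ and $\vee$ preserve it. A relation $Q\subseteq S\times S'$ is *total* if it projects onto both $S$ and $S'$.

**Lemma A.1.** *Let $S$ be strong, and let $Q\subsetneq S\times S'$ be closed and total. Then $S'$ is strong, and there is a bijection $g$ between the parts of $S$ and of $S'$ with $Q\subseteq\bigcup_MM\times g(M)$.*

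*Proof.* Let $Q_b=\{a:(a,b)\in Q\}$. If $a\in Q_b$ and $a'\in Q_{b'}\setminus Q_b$, closure gives

$$a<a'\iff b<b'.\tag{5}$$

Hence each $Q_b$ is a module. If some $Q_{b'}$ were all of $S$, then for any proper $Q_b$, (5) would orient all edges between $Q_b$ and its complement in one direction. So every $Q_b$ is proper and lies in a single part $h(b)$.

The map $h$ is onto the parts, and by (5) it preserves orientation between distinct fibers. Therefore $S'$ is strong, and the fibers of $h$ are proper modules. It follows that labels in one part of $S$ have all their neighbors in one part of $S'$. Exchanging $S$ and $S'$ gives the converse. □

**Step 4: Links and bridges.** Let $q$ be the number of quadruples $(S,S',R,R^+)$ with $S,S'\subseteq D$ and $R\subseteq R^+\subseteq S\times S'$. Put

$$N=2^q,\qquad G=k^3N/\varepsilon.$$

For $\theta\in\Gamma$ and $\tau\ge0$, let $Z=\{\theta\le\tau\}$, and let $Z^+$ be the closure of $\{\theta\le G\tau\}$ under $\wedge$ and $\vee$. By (4),

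$$\theta\le K^{k^r}G\tau\quad\text{on }Z^+.\tag{6}$$

A *basic link* is a quadruple $(D,D,R,R^+)$, where $R$ and $R^+$ are the projections of $Z$ and $Z^+$ onto the same two coordinates. A *link* is obtained from basic links by reversal, restriction to nonempty subsets, and composition, each applied to both relations. The smoothness term makes the identity a link. In every link, $R^+$ is closed.

Every link has a cost function $\Theta:S\times S'\to[0,\infty)$ that satisfies (3) and

$$\Theta\le N\ \text{ on }R,\qquad\Theta\ge G\ \text{ off }R^+.\tag{7}$$

For a basic link, minimize $\theta/\tau$ over the other coordinates. If $\tau=0$, use a large multiple of $\theta$ instead. For a composition, add the two costs and minimize over the middle set. Inequality (3) survives minimization, because we can apply $f$ to the minimizers and $f$ returns one of its arguments. Basic links cost at most 1 on $R$. All links appear within $q$ rounds of the three operations, and each round at most doubles this bound.

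A *bridge* is a link in which $S$ is strong, $R$ is total and $R^+\ne S\times S'$. By Lemma A.1, a bridge induces a bijection between parts. Reversals and compositions of bridges are therefore bridges.

**Lemma A.2.** *A bridge from $S$ to itself fixes every part.*

*Proof.* Suppose its permutation moves some part. Starting in that part and following $R$, we reach a cycle $X$ of length $m\le k$. The labels of $X$ lie in one orbit of parts, whose length $\ell\ge2$ divides $m$.

A *closed walk* is any sequence $a_0,\dots,a_n=a_0$ of labels in $X$ with $n\ge1$. Its cost is $\sum_i\Theta(a_i,a_{i+1})$. Let $\Delta(t)$ be the infimum of the costs of closed walks with $n\equiv t\pmod m$. These $m$ numbers are finite. A closed walk inside $R^+$ has length divisible by $\ell$, so $\Delta(1)\ge G$.

Take a closed walk of length congruent to $st$ modulo $m$. Append at most $s-1$ laps of $X$ to make its length congruent to $st$ modulo $sm$. This adds at most $(s-1)mN$ to the cost, and the new length is $sn$ for some $n\equiv t\pmod m$. Using the random $s$-ary rule, set

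$$b_i=f\big(a_i,a_{i+n},\dots,a_{i+(s-1)n}\big),\qquad0\le i\le n.$$

Symmetry gives $b_n=b_0$, so this is a closed walk of length $n$. Summing (3) over its steps yields

$$\Delta(t)\le\frac\rho s\big(\Delta(st)+(s-1)mN\big).$$

Maximizing over $t$ gives $\max_t\Delta(t)\le\rho(s-1)mN/\varepsilon<G$, a contradiction. □

Any two bridges between the same sets thus induce the same bijection. We can therefore order the parts of every strong set so that all bridges preserve the order.

We also need a finer partition. For a strong set $S$, compose all bridges from $S$ to $S$ whose relation $R$ is reflexive. The result has the largest such relation, which we denote by $\sim_S$. By maximality it is symmetric and transitive. We call its classes *cells*, and each cell lies inside a part. Cells have two properties.

(a) *The relation $R$ of any bridge induces a bijection between cells.* Indeed, $R\circ{\sim_{S'}}\circ R^{-1}$ is the reflexive relation of a bridge, so it lies in $\sim_S$. The same holds with $S$ and $S'$ exchanged.

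(b) *If $S'\subseteq S$ meets every cell, then $S'$ is strong, and its cells and ordered parts are those of $S$ intersected with $S'$.* Indeed, restricting the bridge for $\sim_S$ to $S\times S'$ gives a bridge whose relation contains the diagonal of $S'$.

**Step 5: Layouts.** For a nonnegative vector $\mu$ on $D$ of total mass $|\mu|$, we define a *layout* $A(\mu):[0,|\mu|)\to D$. It is a sequence of labeled half-open intervals in which label $a$ has total length $\mu(a)$. Juxtaposition denotes concatenation. The definition is by induction on the support $S$, and is forced when $|S|\le1$.

If $S$ has strongly connected components $S_1<\dots<S_m$ with $m\ge2$, set

$$A(\mu)=A(\mu|_{S_1})\cdots A(\mu|_{S_m}).\tag{8}$$

If $S$ is strong, let $\mu^\flat$ be obtained by scaling $\mu$ on each cell down to the mass of the lightest cell. With $M_1,\dots,M_m$ the ordered parts, set

$$A(\mu)=A(\mu-\mu^\flat)\,A(\mu^\flat|_{M_1})\cdots A(\mu^\flat|_{M_m}).\tag{9}$$

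Every vector on the right of (8) or (9) has smaller support.

**Lemma A.3.** *For some $\Lambda=\Lambda(k)\ge1$, the layouts $A(\mu)$ and $A(\nu)$ differ on a set of measure at most $\Lambda\|\mu-\nu\|_1$. Here a layout is extended by a blank symbol beyond its end.*

*Proof.* First, the formula for $S$ remains valid for vectors supported on a subset of $S$. For (8), the components of the subset refine those of $S$ in the same order. For (9), either some cell has mass zero, in which case $\mu^\flat=0$, or property (b) applies.

We now show by induction on $|S|$ that $A$ is Lipschitz on vectors supported within $S$. A layout has boundedly many intervals, so shifting it by $\delta$ changes it on a set of measure $O(\delta)$. Concatenating boundedly many Lipschitz layouts therefore gives a Lipschitz layout. This handles (8).

For (9), consider the convex cone on which a given cell $B$ is lightest. There $\mu-\mu^\flat$ is supported in $S\setminus B$. For $a$ in a cell $B'$ we have $\mu^\flat(a)=\mu(B)\mu(a)/\mu(B')$. This is continuous on the cone and has partial derivatives bounded by 3, so the induction hypothesis applies on the cone. Every line segment splits into finitely many pieces, each within one such cone.

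Finally, for fixed $k$ there are finitely many possible tournaments, cells and orders, so one constant serves for all of them. □

**Lemma A.4.** *For any link and any measure $\pi$ on $R$ with marginals $\mu$ and $\nu$, we have $(A(\mu)(u),A(\nu)(u))\in R^+$ for all $u\in[0,|\mu|)$.*

*Proof.* Restrict the link to the supports $S,S'$, so that $R$ is total, and use induction on $|S|+|S'|$. We may assume $R^+\ne S\times S'$, so neither support is a singleton.

If either support is strong, then both are by Lemma A.1, and the link is a bridge. By (a), corresponding cells have equal mass. Scaling $\pi$ on each pair of corresponding cells gives a measure $\pi^\flat\le\pi$ with marginals $\mu^\flat$ and $\nu^\flat$. Apply induction to $\pi-\pi^\flat$, and to the restriction of $\pi^\flat$ to each pair of corresponding parts. These pieces occur in the same order on both sides of (9), which proves the claim.

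Otherwise both layouts are given by (8), with components $S_i$ and $S'_j$. Call $(i,j)$ *occupied* if $R^+$ meets $S_i\times S'_j$. The occupied pairs are closed under coordinatewise minimum and maximum. Among measures on occupied pairs with marginals $\mu(S_i)$ and $\nu(S'_j)$, one that maximizes the integral of $ij$ has no crossing pairs. It is therefore the monotone coupling. Hence the pair $(i,j)$ read at position $u$ is occupied.

If $(i,j)$ is the only occupied pair in both its row and its column, the two components occupy the same interval, and induction applies. Otherwise we show that $S_i\times S'_j\subseteq R^+$. By symmetry, assume that $(i,j')$ is occupied for some $j'>j$.

The labels of $S_i$ that have an $R^+$-neighbor in a component after $S'_j$ form a nonempty set. Using $\vee$, this set is closed upward in $S_i$, so by strong connectivity it is all of $S_i$. Using $\wedge$, the neighbors in $S_i$ of any $b\in S'_j$ are then closed downward. Thus each $b\in S'_j$ is adjacent to all of $S_i$ or to none of it.

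If column $j$ has no other occupied pair, every $b\in S'_j$ has a neighbor in $S_i$, and we are done. If it has one, the same argument shows that each $a\in S_i$ is adjacent to all or none of $S'_j$. Since $(i,j)$ is occupied, we are again done. □

**Step 6: Rounding.** Given an LP point of an unrestricted problem, draw one uniform $u\in[0,1)$ and set $x_i=A(\mu_i)(u)$. Then $\mathbb E\,U(\boldsymbol x)=U(\mu)$.

Fix a clique with potential $\theta$ and a level $\tau\ge0$, and let $e=\mu_c(\theta>\tau)$. If $e<1$, condition $\mu_c$ on $Z$. The resulting marginals $\nu_i$ satisfy $\|\nu_i-\mu_i\|_1\le2e$. By Lemma A.4, every pair of entries of $(A(\nu_i)(u))_{i\in c}$ lies in the corresponding projection of $Z^+$. The relation $Z^+$ is closed under the majority operation $((a\vee b)\wedge(a\vee b'))\wedge(b\vee b')$, so by Baker–Pixley it contains the whole tuple. Now (6) and Lemma A.3 give

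$$\Pr\big[\theta(\boldsymbol x_c)>K^{k^r}G\tau\big]\le2r\Lambda\,\mu_c(\theta>\tau).$$

This also holds trivially when $e=1$. Integrating over $\tau$ and summing over cliques,

$$\mathbb E\,P(\boldsymbol x)\le\frac C\varepsilon P(\mu),\qquad C=2r\Lambda K^{k^r}k^3N.$$

Hence $\rho(k)\le C/\varepsilon$. For fixed $\Gamma$ the layouts are computed from a fixed finite table. With $n$ variables, only $O(n)$ different assignments arise as $u$ varies, so we can try them all. □

### Proof of Theorem 4.1

Uniform marginals give (2) the LP value zero. So $\rho(p)=\infty$, and Theorem 3.3 gives $\rho(s)\ge s$.

Since $p$ is prime, no nonzero shift fixes a nonempty proper subset of $\mathbb Z_p$. Choose one set $S$ from each orbit of such subsets, and independently pick a uniform element $\varphi(S)\in S$. Extend by $\varphi(S+t)=\varphi(S)+t$. Draw a uniform $u\in[0,1)$. For a distribution $\mu$ with at most $s$ labels in its support, set

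$$W_a=\sum_b\min\{\mu(a),\mu(b)\},\qquad X_\mu=\varphi(\{a:W_a>u\}).$$

This rounding commutes with shifts. Index the labels by rank, so that their masses are $m_1\ge\dots\ge m_s\ge m_{s+1}=0$. Then $W_l=l\,m_l+\sum_{i>l}m_i$, and the top $l$ labels are selected with probability $l(m_l-m_{l+1})$. Hence $X_\mu$ has distribution $\mu$.

Let $d$ denote total variation distance and let $\beta=\max\{s,2s-3\}$. We claim that $\Pr[X_\mu\ne X_\nu]\le\beta\,d(\mu,\nu)$.

*Moving mass within a list.* Suppose $\mu$ and $\nu$ are supported in the same set of $s$ labels. By subdividing the segment between them, we may assume that they rank the labels in the same order. The values of $\varphi$ on the top $l$ and the top $l-1$ labels differ with probability $1-1/l$. Therefore

$$\Pr[X_\mu\ne X_\nu]\le\sum_l(1-1/l)\,|W_l(\mu)-W_l(\nu)|.$$

A unit transfer between ranks $j<i$ changes $W_j$ by $j-1$, each intermediate $W_l$ by 1, and $W_i$ by $i$, in absolute value. It contributes at most $(j-1)+(i-j-1)+(i-1)\le2s-3$. The difference $\nu-\mu$ is a sum of transfers of total size $d(\mu,\nu)$, so the claim holds in this case.

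*Renaming a label.* Suppose a label $a$ of mass $m$ is replaced by a label outside the support. The selected set changes only if $u<W_a\le sm$.

*The general case.* Choose sets $L\supseteq\operatorname{supp}\mu$ and $L'\supseteq\operatorname{supp}\nu$ of size $s$, and match $L\setminus L'$ with $L'\setminus L$. For each matched pair $(a,b)$, rename $a$ to $b$ in $\mu$ if $\mu(a)\le\nu(b)$, and otherwise rename $b$ to $a$ in $\nu$. The two distributions now share a list, and their distance has fallen by exactly the renamed mass. The claim follows by the triangle inequality.

Finally, a term $\theta_t$ with marginals $\mu$ and $\nu$ has LP cost at least $d(\mu+t,\nu)$, where $\mu+t$ is the shifted distribution. Its expected cost after rounding is $\Pr[X_{\mu+t}\ne X_\nu]$. Thus $\rho(s)\le\beta$. □

### Proof of Proposition 3.2

The conjecture states that for every $\xi>0$ there is an alphabet size $h$ for which it is NP-hard to distinguish unique games of value at least $1-\xi$ from those of value at most $\xi$. Below, $(v,w)$ is a random edge of the game in a random orientation, and $\pi$ is its permutation.

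For a function $F$ on a product space $\Omega^h$, let $\mathrm{Inf}_j(F)$ be the probability that resampling coordinate $j$ changes $F$. We use Friedgut's junta theorem for finite product spaces [22, Ch. 10]. Fix $\Omega$, a finite range, and $I,\delta>0$. Then there is a $J$, independent of $h$, such that every $F$ with $\sum_j\mathrm{Inf}_j(F)\le I$ is $\delta/4$-close to a function of $J$ coordinates.

Call $F$ *flat* if it is $\delta$-close to a constant. If such an $F$ is not flat, two independent inputs give different values with probability at least $\delta$. The coordinates outside the junta account for at most $\delta/2$ of this. So some coordinate has influence at least $\tau=\delta/(2J)$.

Since $\beta<\rho(s)$, there is an $s$-label problem with rational data, $n$ variables and optimum $E^\star$, and a rational LP point $\mu$, such that $\zeta=E^\star-U(\mu)-\beta P(\mu)>0$. Shift the singleton terms to be nonnegative, and let $B$ be the sum of the maxima of all weighted terms. Scale the smoothness term $\sigma$ so that its nonzero values lie in $[1,\lambda]$.

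Given a game, create a variable $F_{i,v}(z)$ with the list of $i$, for each original variable $i$, vertex $v$ and $z\in(\operatorname{supp}\mu_i)^h$. Points $z$ are drawn from $\mu_i^{\otimes h}$. The new energy is the expectation of the sum of three parts.

1. The original terms evaluated at $F_{i,v}(z_i)$. Within a clique $c$, the coordinates of $(z_i)_{i\in c}$ are independent samples from $\mu_c$.
2. The sum $\eta\sum_{i,j}\sigma\big(F_{i,v}(z),F_{i,v}(z^{(j)})\big)$, where $z^{(j)}$ is $z$ with coordinate $j$ resampled.
3. The sum $\omega\sum_i\sigma\big(F_{i,v}(z\circ\pi),F_{i,w}(z)\big)$.

Terms that compare a variable with itself vanish and are omitted. Choose

$$\eta=\frac{\zeta}{8\beta\lambda n},\qquad\delta=\frac{\zeta}{4rB},\qquad\kappa=\frac{\zeta}{4nB},\qquad I=\frac{4B}{\kappa\eta},\qquad\omega=\frac{16B}{\kappa\tau},$$

where $\tau$ works for all $n$ spaces. We may take $\beta$ rational by increasing it slightly at the outset.

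Suppose the game has a labeling $\ell$ of value at least $1-\xi$. Then $F_{i,v}(z)=z_{\ell(v)}$ has singleton cost $U(\mu)$ and clique cost at most $P(\mu)+\lambda n(\eta+\omega\xi)$. For small $\xi$, an algorithm with bound $\beta$ therefore returns energy below $E^\star-\zeta/2$.

Conversely, suppose some assignment has energy below $E^\star-\zeta/2$. At a vertex where all $n$ functions are flat, part 1 costs at least $E^\star-\zeta/4$. Hence, for some $i$, the function $F_{i,v}$ is not flat with probability at least $\kappa$.

Parts 2 and 3 each cost at most $B$. By Markov's inequality, each endpoint has total influence above $I$ with probability at most $\kappa/4$. Likewise, the two functions compared in part 3 disagree on measure above $\tau/4$ with probability at most $\kappa/4$. So on at least a $\kappa/4$ fraction of the edges, both total influences are at most $I$, and some $j$ has $\mathrm{Inf}_j(F_{i,v})\ge\tau$ and $\mathrm{Inf}_{\pi(j)}(F_{i,w})\ge\tau/2$.

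Label each vertex with a random coordinate of influence at least $\tau/2$, if it has one. In expectation this satisfies at least a $(\kappa/4)(\tau/2I)^2$ fraction of the edges, which exceeds $\xi$ when $\xi$ is small. The algorithm therefore distinguishes the two kinds of game. □
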